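\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Picking Nodes Without Knowing the Work:\\
Worst-Case Latency of Task Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device that offloads a task must pick a node before it learns how complex
the task is or how fast the node will run. We study how much latency this can
cost. There are $K$ first-in first-out nodes whose speeds vary arbitrarily in
$[1,\rho]$, and the work per bit of the tasks varies arbitrarily in
$[1,\sigma]$. Tasks are dispatched on arrival and are never moved or dropped.
The benchmark is a deadline that a clairvoyant assignment can meet on the same
nodes. For every fixed $\sigma>1$ and all $K\ge\rho^\sigma$, we prove that the
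best worst-case ratio of online latency to this deadline is
$\Theta(\rho^\sigma)$. The shortest-queue rule attains this order without
learning anything. The lower bound uses fully loaded inputs and holds for every
randomized rule, even for its long-term average latency. For identical nodes of
constant speed, the best ratio valid for all $K$ lies between
$e^{\Omega(\sigma/\log\sigma)}$ and $e^{O(\sigma)}$. Large networks are needed
for these bounds: a rule that knows the deadline and the past speeds achieves
$O(K\rho^2\log^2(2\rho))$ for every $\sigma$.
\end{abstract}

\section{Introduction}

Fog networks let a weak device hand its computation to nearby nodes. The device
can count the bits in a task and can be told how many bits wait at each node.
Bits, however, do not determine time. Some tasks need far more work per bit
than others, and the speed that a node offers can change without notice.

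Zhu, Liu, Jin, and Luo \cite{Zhu} asked how to minimize the long-term latency in
this setting. Since each decision changes the queues met by later tasks, they
replaced the long-term problem by a per-slot one, which they treated with the
discounted upper-confidence bound policy of \cite{GM}. Their regret compares
each decision with the best one for the queues that the learner itself has
built. They also observed in simulations that per-slot optimal decisions need
not be globally optimal. Later work on learning service rates compares with
static random routing \cite{CJWS} or with shortest-expected-delay routing
\cite{KSSW}. These guarantees do not say how close an online rule can come to
the best assignment of the whole task sequence.

Competitive analysis addresses that comparison. On identical nodes, a central
first-in first-out (FIFO) queue keeps the maximum latency within a factor $3$
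of the optimum \cite{BCM}. This schedule needs no task sizes if tasks may wait
centrally, and it needs no central queue if sizes are known exactly. For known
sizes and known unequal speeds, see \cite{ABFGK,BC}. When sizes are known only
up to a factor, the ratios obtained for preemptive total flow time depend
polynomially on that factor \cite{ALT,APT}. Unknown speeds are studied for
total completion time in \cite{LMR}. Offloading combines inexact sizes, changing
speeds, and immediate dispatch. We know of no earlier tight bound for this
combination.

Let speeds lie in $[1,\rho]$ and let the work per bit lie in $[1,\sigma]$.
Suppose a clairvoyant assignment can finish every task within time $\tau$. We
make three contributions. First, for fixed $\sigma>1$, joining the queue with
the fewest bits keeps every latency within $O(\rho^\sigma)\tau$, for any number
of nodes and of speed changes. Second, with at least $\rho^\sigma$ nodes, no
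online rule improves on this order in the worst case, even in long-term average
latency. Thus the uncertainty about the tasks is the exponent of the uncertainty
about the nodes. With sufficiently many identical nodes, the loss is still
$e^{\Omega(\sigma/\log\sigma)}$, in contrast with the constant and polynomial
factors above. Third, a rule that knows $\tau$ and the past speeds can use
completion feedback to obtain a guarantee that is linear in the number of nodes
and independent of $\sigma$.

Two of our techniques, a recursion over sorted backlogs and an adversary that
shrinks a set of active nodes, come from cup games \cite{DS}. The closest result
there is that of Jasi\'nska, Kuszmaul, and Lee \cite{JKL}, who show that
emptying a cup that is only approximately the fullest turns a logarithmic
backlog into a polynomial one. Here the adversary must also defeat rules that
infer hidden work from the clock and from feedback. It does so by changing the
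complexities of waiting tasks while preserving the work released in each round,
using the vertex argument behind the Shapley--Folkman lemma \cite{Starr}.

Section~\ref{S:model} sets up the model. Section~\ref{S:alg} gives the two
rules and their guarantees, Section~\ref{S:low} gives the lower bounds, and
Section~\ref{S:con} concludes. The longer proofs are in the Appendix.

\noindent{\it Notations}: We write $|A|$ for the size of a set $A$. A queue
quantity at time $u$ is taken just before any arrival at $u$, and $u^+$ means
just after it. Constants hidden by $O$, $\Omega$, and $\Theta$ are absolute
unless $\sigma$ is said to be fixed, in which case they may depend on $\sigma$.

\section{System Model}\label{S:model}

\subsection{Network Model}

There are $K$ nodes, each with an initially empty FIFO queue. Task-$t$ arrives
at time $r_t$, where $0\le r_1<r_2<\cdots$. It has a length of $L_t>0$ bits and
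a \emph{complexity} $x_t\in[1,\sigma]$. Its \emph{work} is $x_tL_t$. While
nonempty, node-$i$ performs work at speed $s_i(u)\in[1,\rho]$. The speeds are
piecewise constant, and their jumps are called breakpoints. The time to process
one bit is thus a task complexity divided by a node speed, as in the simulations
of \cite{Zhu}. We omit the transmission delay, which is at most one slot there.

Let $Q_i(u)$ be the number of unprocessed bits at node-$i$, and let $W_i(u)$ be
its unprocessed work, or \emph{backlog}. Then
\begin{equation}\label{E:QW}
Q_i(u)\le W_i(u)\le\sigma Q_i(u).
\end{equation}
The cumulative capacity is $S(u):=\sum_i\int_0^u s_i(v)\,dv$. The latency $U_t$
is the completion time of task-$t$ minus $r_t$. We assume the following.
\begin{itemize}
\item AS-1: Each task is sent to one node on arrival. It is never split, moved,
or dropped.
\item AS-2: When task-$t$ arrives, $L_t$ and all the queue lengths $Q_i(r_t)$
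are available.
\item AS-3: Future arrivals, future speeds, and the complexities of tasks that
have not entered service are hidden.
\end{itemize}
An \emph{online rule} may be randomized and may use the entire past, except for
what AS-3 hides. In particular, it may use timestamps, past speeds, and the
complexity of every task that has entered service. This includes all the
feedback used in \cite{Zhu}. Unlike \cite{Zhu}, we impose no independence on
the complexities and do not discard late tasks.

\subsection{Problem Formulation}

An input consists of the tasks and the speeds. It is \emph{$\tau$-feasible} if
some assignment, chosen with full knowledge of the input, gives $U_t\le\tau$
for all $t$. Let $\Gamma(K,\rho,\sigma)$ be the infimum of all $\gamma$ for which
some online rule, given $K,\rho,\sigma$, and $\tau$, ensures
\begin{equation}
\mathbb E\big[\max_t U_t\big]\le\gamma\tau
\end{equation}
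on every finite $\tau$-feasible input. The input does not depend on the rule's
random choices. By scaling, $\Gamma$ does not depend on $\tau$. It is at least
$1$ and is nondecreasing in $\rho$ and $\sigma$.

An upper bound on every $U_t$ also bounds the long-term average latency, which
is the objective of \cite{Zhu}. We prove our lower bounds directly for that
average. In both directions the benchmark is the deadline $\tau$.

\section{Efficient Offloading Algorithms}\label{S:alg}

\subsection{Offloading by Queue Length and by Windows}

The \emph{shortest-queue} (SQ) rule sends task-$t$ to a node minimizing
$Q_i(r_t)$, with arbitrary tie-breaking. It needs no parameters and no history.

The second rule ignores bits and measures work by the capacity that has elapsed.
Define
\begin{equation}
\Lambda:=\frac{\rho\ln\rho}{\rho-1}\in[1,\,1+\ln\rho],
\end{equation}
with $\Lambda=1$ when $\rho=1$. Algorithm~\ref{A:win} sends all tasks of one time
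window to the same node. It picks this node by simulating a \emph{shadow}
network with the same speeds, in which each window is a single task.

\begin{algorithm}[t]
\caption{Window Offloading}\label{A:win}
\begin{algorithmic}[1]
\State Set $E=K\rho\tau$, $V=(2\Lambda+1)E$, and $u_0=0$.
\For{$k=1,2,\ldots$}
\State At time $u_{k-1}^+$, pick a node with the fewest unfinished shadow tasks.
\State Send it all tasks arriving in $[u_{k-1},u_k)$, where $S(u_k)=kV$. Let
$v_k$ denote their total work.
\State At time $u_k$, add a shadow task of work $\max\{v_k,V-E\}$ to that node,
before any real arrival is handled.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

Both guarantees follow from a bound for rules that pick a node of approximately
least backlog. The next two lemmas are proved in the Appendix.

\begin{lem}\label{L:up}
Consider a finite $\tau$-feasible input, and let $\kappa\ge1$. Suppose every
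task-$t$ is sent to a node-$j$ with
\begin{equation}\label{E:approx}
W_j(r_t^+)\le\kappa\min_iW_i(r_t)+\rho\tau .
\end{equation}
Then, with $\alpha:=\kappa-1+1/\rho$, every task satisfies
\begin{equation}\label{E:up}
U_t\le(\kappa+1)\rho\tau
\Big(1+\kappa\,\frac{e^{\alpha\Lambda}-1}{\alpha}\Big).
\end{equation}
\end{lem}

\begin{lem}\label{L:feas}
Let $\Delta\ge0$. Suppose every task has work at most $p$, and the work arriving
in any interval $[a,b]$ is at most $S(b+\Delta)-S(a)+p$. Then the input is
$(\Delta+3p)$-feasible.
\end{lem}

\begin{pro}\label{P:SQ}
For every $K$ and every $\tau$-feasible input, SQ gives every task a latency
\begin{equation}
U_t\le
\begin{cases}
\dfrac{\sigma(\sigma+1)}{\sigma-1}\,(e\rho)^\sigma\,\tau,&\sigma>1,\\[2mm]
2\rho\,(3+2\ln\rho)\,\tau,&\sigma=1.
\end{cases}
\end{equation}
\end{pro}
\begin{proof}
Later tasks do not affect $U_t$, so we may assume that the input is finite.
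Feasibility bounds the work of each task by $\rho\tau$. By (\ref{E:QW}), SQ
therefore satisfies (\ref{E:approx}) with $\kappa=\sigma$. Since
$\alpha\le\sigma$, the bound (\ref{E:up}) is at most
$\sigma(\sigma+1)\rho e^{\alpha\Lambda}\tau/\alpha$. The first case follows from
$\alpha\ge\sigma-1$ and
$\rho e^{\alpha\Lambda}=e^{\sigma\Lambda}\le(e\rho)^\sigma$. If $\sigma=1$, then
$\alpha\Lambda=\Lambda/\rho\le1$, so $(e^{\alpha\Lambda}-1)/\alpha\le2\Lambda$.
\end{proof}

Because SQ does not use $\tau$, Proposition~\ref{P:SQ} bounds its competitive
ratio for maximum latency in the usual sense.

\begin{pro}\label{P:win}
Given $\rho$, $\tau$, and the past speeds, Algorithm~\ref{A:win} is an online
rule. On every $\tau$-feasible input, and for every $\sigma$, it ensures
$U_t=O(K\rho^2\Lambda^2)\,\tau$.
\end{pro}
\begin{proof}
A shadow task arrives after the real tasks of its window and has at least their
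total work. By induction along each queue, it finishes no earlier than they do.
Hence a shadow task is unfinished whenever a real task of its window, or of an
earlier window at that node, is unfinished. Otherwise, the work of all those
windows is known, and the past speeds determine its status. The rule is
therefore online.

By feasibility, any $m$ consecutive windows bring real work at most $mV+E$. So
every shadow task has work in $[V-E,V+E]$. Call window $k$ padded if $v_k<V-E$.
In a sequence of consecutive windows, each maximal unpadded run exceeds $V$ per
window by at most $E$ in total. Each padded window has shadow work exactly $V-E$,
and there is a padded window between any two such runs. Thus any $m$ consecutive
shadow tasks also have work at most $mV+E$. Lemma~\ref{L:feas}, with $\Delta=0$
and $p=V+E$, shows that the shadow input is $6V$-feasible.

Let $\kappa=(V+E)/(V-E)=1+1/\Lambda\le2$. Let node-$i$ hold $n_i$ unfinished
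shadow tasks at $u_{k-1}^+$, and let node-$j$ be picked. The shadow backlogs obey
\begin{align*}
W_j(u_k^+)&\le(n_j+1)(V+E),\\
W_i(u_k)&\ge(n_i-1)(V-E)-V .
\end{align*}
As $n_j\le n_i$, we get $W_j(u_k^+)\le\kappa\min_iW_i(u_k)+6V$. Apply
Lemma~\ref{L:up} to finite prefixes of the shadow input, with deadline $6V$.
Here $\alpha\Lambda=1+\Lambda/\rho\le2$, so shadow latencies are
$O(\rho V\Lambda)$. A real latency exceeds that of its shadow task by at most
the window length, which is at most $V/K$.
\end{proof}

\section{Performance Limits}\label{S:low}

We first explain informally why $\sigma$ appears in the exponent. Suppose $n$
fast nodes hold equally many bits. If one holds tasks of complexity $\sigma$ and
the others hold tasks of complexity $1$, the others carry only a fraction
$(n-1)/(n-1+\sigma)$ of the work. Slow down the heavy node, let the other queues
turn over, and repeat. The mean backlog of the fast nodes then falls like
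$n^{\sigma-1}$. This continues until $n\approx K/\rho$, when the slow nodes make
up half of the capacity. A fast node with backlog well below $\rho\tau$ can be
made to idle, and at full load the lost capacity is never recovered. So the mean
backlog grows until it is of order $\rho^{\sigma-1}\cdot\rho\tau$.

For the formal statement, let $\sigma>1$, put $\lambda:=(\sigma-1)/\ln\sigma$,
and define
\begin{align}
C_1&:=e^{-6\sigma}\min\Big\{\frac\rho4\Big(\frac{\rho}{16\sigma}\Big)^{\sigma-1},
\ \frac{K}{16\sigma^2}\Big\},\label{E:C1}\\
C_2&:=\min\Big\{\frac{\rho}{16}\Big(1+\frac{\rho}{10}\Big)^{(\lambda-4)/6},
\ \frac{K}{8\lambda}\Big\}.\label{E:C2}
\end{align}

\begin{pro}\label{P:low}
Let $C=C_1$, or let $\lambda>4$ and $C=C_2$. For every $\tau>0$ there is a random
infinite input, all of whose realizations are $\tau$-feasible, on which every
online rule has
\begin{equation}\label{E:low}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TU_t\ge\frac{C-\rho}{2}\,\tau
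\quad\text{almost surely}.
\end{equation}
Its speeds lie in $\{1,\rho\}$, and at most one task arrives per slot, for a
suitable slot length. For each deterministic rule, (\ref{E:low}) also holds on
some $\tau$-feasible input with finitely many breakpoints.
\end{pro}

The proof is in the Appendix. The rule may know the distribution of the input,
so learning that distribution does not help. This does not conflict with a small
per-slot regret as defined in \cite{Zhu}, because the per-slot benchmark inherits
the learner's backlog.

Combining the three propositions gives our main result.

\begin{pro}\label{P:main}
The following statements hold.
\begin{enumerate}
\item Fix $\sigma>1$. Then
$\Gamma(K,\rho,\sigma)=\Omega(\min\{K,\rho^\sigma\})$. For all $\rho\ge1$ and
$K\ge\rho^\sigma$,
\begin{equation}
\Gamma(K,\rho,\sigma)=\Theta(\rho^\sigma),
\end{equation}
and SQ attains this order.
\item For all $\rho\ge1$ and all $\sigma$ above an absolute constant,
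\begin{equation}
(2\rho)^{\Omega(\sigma/\log\sigma)}\le\sup_K\Gamma(K,\rho,\sigma)
\le(2\rho)^{O(\sigma)}.
\end{equation}
\item For large $K$ and $\sigma\ge100\ln K\ln\ln K$,
\begin{equation}
\Omega(K/\log K)\le\Gamma(K,1,\sigma)\le O(K).
\end{equation}
\end{enumerate}
\end{pro}
\begin{proof}
The upper bounds are Propositions~\ref{P:SQ} and~\ref{P:win}. Applying Fatou's
lemma to (\ref{E:low}) and taking finite prefixes gives $\Gamma\ge(C-\rho)/2$.

For 1), restrict the speed range to $\rho'=\min\{\rho,K^{1/\sigma}\}$. Then
$C_1=\Omega((\rho')^\sigma)$, which dominates $\rho'$ once $\rho'$ is large. For
bounded $\rho'$, use $\Gamma\ge1$. For 2), use $C_2$ with large $K$, and note
that $\ln(1+\rho/10)=\Omega(\ln(2\rho))$. For 3), restrict the complexity range
to $100\ln K\ln\ln K$. Then $\lambda=(100+o(1))\ln K$. Since $100\ln1.1>6$, we
have $C_2=K/(8\lambda)$ for large $K$.
\end{proof}

By 3), on identical nodes with a known deadline, size estimates that can be off
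by a factor $100\ln K\ln\ln K$ improve the worst-case ratio by at most a factor
$O(\log K)$ over having no estimates.

\section{Conclusion}\label{S:con}

We have compared online offloading with the best assignment of the whole task
sequence, allowing any number of breakpoints. For a fixed complexity range
$\sigma>1$ and at least $\rho^\sigma$ nodes, the optimal worst-case ratio is
$\Theta(\rho^\sigma)$, and broadcast queue lengths suffice to attain it. Two gaps
remain. For fixed $\rho$ and growing $\sigma$, our exponents differ by a factor
of order $\log\sigma$. For smaller networks, we have not found the exact joint
dependence on $K$ and $\rho$. Our lower bounds also use full load and correlated
complexities, so they leave open how much is gained from a fixed margin of spare
capacity.

\section{Appendix}

\subsection{Proof of Lemma~\ref{L:up}}

Put $B=\rho\tau$. Let $W_i^*$ be the backlogs under an assignment that meets the
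deadline. All work present at time $u$ is then finished by $u+\tau$, so
\begin{equation}\label{E:opt}
W_i^*(u^+)\le\int_u^{u+\tau}s_i(v)\,dv\le B .
\end{equation}
Let $d_i=W_i-W_i^*$ and $D=\sum_id_i$. The function $D$ is continuous, because an
arrival adds the same work to both systems. It is nonincreasing while all online
nodes are busy. We claim that, at all times,
\begin{equation}\label{E:D}
D/K\le\beta\,(e^{\alpha\Lambda}-1),\qquad\beta:=(\kappa+1)B/\alpha .
\end{equation}

We may assume $\max D>0$. Let $b$ be the first time at which the maximum is
attained. Some online node is empty at $b$, since otherwise $D$ would be
nonincreasing just before $b$. Number the nodes so that
$0=W_1(b)\le\cdots\le W_K(b)$, and set
\begin{equation*}
w_n=n+\frac{K-n}{\rho},\qquad g_n=\frac1{w_n}\sum_{i\le n}W_i(b).
\end{equation*}
We show that, for $1\le n<K$,
\begin{equation}\label{E:rec}
W_{n+1}(b)\le\kappa g_n+(\kappa+1)B .
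\end{equation}

Write $W_{n+1}(b)=\kappa h+B$. There is nothing to prove unless $h>B$. Let $a<b$
be the last time before $b$ at which a task was sent to a node $j>n$. Then
$W_j(a^+)\ge W_j(b)\ge\kappa h+B$. By (\ref{E:approx}), every node had backlog at
least $h$ at time $a$. Node-$1$ is empty at $b$, so $b-a\ge h/\rho>\tau$.

Each node $i>n$ is busy and receives nothing during $(a,b)$. By (\ref{E:opt}),
\begin{equation*}
d_i(a^+)-d_i(b)\ge\int_{a+\tau}^{b}s_i(v)\,dv\ge\frac{h-B}{\rho}.
\end{equation*}
Each node $i\le n$ satisfies $d_i(a^+)-d_i(b)\ge h-B-W_i(b)$. Summing over all
nodes gives
\begin{equation*}
0\ge D(a)-D(b)\ge w_n(h-B-g_n).
\end{equation*}
Thus $h\le g_n+B$, which is (\ref{E:rec}).

Since $w_n+\kappa=w_{n+1}+\alpha$, inequality (\ref{E:rec}) implies
\begin{equation*}
g_{n+1}+\beta\le(g_n+\beta)\,(1+\alpha/w_{n+1}).
\end{equation*}
Moreover, $g_1=0$, $D(b)\le Kg_K$, and
\begin{equation*}
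\sum_{n=2}^K\frac1{w_n}\le\int_0^K\frac{dz}{K/\rho+(1-1/\rho)z}=\Lambda .
\end{equation*}
This proves (\ref{E:D}). At any arrival, $\min_iW_i\le D/K+B$. Speeds are at
least $1$, so (\ref{E:approx}) gives $U_t\le\kappa(D/K+B)+B$. Substituting
(\ref{E:D}) yields (\ref{E:up}). \hfill$\square$

\subsection{Proof of Lemma~\ref{L:feas}}

This is the usual busy-period argument for FIFO, as in \cite{BCM}. Simulate one
central FIFO queue, and assign each task to the node that serves it there. Take
a task that arrives at $r$ and starts at $b>r$. Let $a\le r$ be the earliest time
such that some task is waiting at every moment of $[a,b)$. Tasks that arrived
before $a$ have at most $Kp$ work left at $a$. During $[a,b)$ all nodes are busy
with tasks that arrived by $r$. Hence
\begin{equation*}
S(b)-S(a)\le Kp+S(r+\Delta)-S(a)+p .
\end{equation*}
The slope of $S$ is at least $K$, so $b\le r+\Delta+2p$. Service takes at most
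$p$ more. \hfill$\square$

\subsection{Proof of Proposition~\ref{P:low}}

We may assume $C>\rho$. By scaling, it suffices to treat $\tau=27/16$.

\subsubsection{Inputs}
Round $k$ is the interval $[k,k+1)$. All speeds are $1$ in round $0$. For
$k\ge1$, \emph{batch} $k$ consists of a speed vector in $\{1,\rho\}^K$ for round
$k$ and a list of tasks whose total work is exactly $S(k+1)-S(k)$. Nodes of speed
$\rho$ are called \emph{fast}.

Put $\ell=1/(16\sigma)$. We build a list by adding \emph{ordinary} tasks of
length $\ell$ while the missing work exceeds $1/16$. One \emph{closing} task of
complexity $\sigma$ then supplies the rest. Every task has work at most $1/16$,
and a list has at most $N=\lceil16\sigma\rho K\rceil+1$ tasks. A round has $2N$
slots. The tasks of batch $k$ arrive one per slot during $[k-\frac12,k)$.

The batches with an arrival in $[a,b]$ have their rounds inside
$[a,b+\frac32]$. By Lemma~\ref{L:feas}, every sequence of batches is
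$27/16$-feasible.

Let $Z(u)$ be the capacity that the online nodes have lost to idleness in
$[0,u]$, minus $K$. It is nondecreasing and at least $-K$. For integers $k\ge1$
and real $u\ge1$, conservation of work gives
\begin{align}
\textstyle\sum_iW_i(k)&=Z(k)+S(k+1)-S(k),\label{E:Zk}\\
\textstyle\sum_iW_i(u)&\ge Z(u).\label{E:Zu}
\end{align}

The main step is the following lemma.

\begin{lem}\label{L:att}
There are a finite family $\mathcal B$ of batches and an integer $M_0$, depending
only on $K,\rho,\sigma$, and $C$, with this property. Fix a deterministic online
rule and batches $1,\ldots,k$. If all nodes are fast in round $k$ and
$\sum_iW_i(k)\le KC$, then some continuation by at most $M_0$ batches from
$\mathcal B$ raises $Z$ by at least $1/4$.
\end{lem}

To prove it, we maintain at integer times a nonempty set $A$ of nodes that are
fast in the current round. Write $n=|A|$ and $H=\sum_{i\in A}W_i$. It suffices to
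reach
\begin{equation}\label{E:goal}
H/n\le\rho/4 .
\end{equation}
Indeed, nothing arrives in the next half round, so these nodes then lose at least
$\rho n/2-\rho n/4\ge1/4$ of capacity.

\subsubsection{One stage}
A \emph{stage} starts at an integer time $k$ and lasts $R\ge1$ rounds, where
$\rho R\ge\max_{i\in A}W_i(k)$. In batches $k+1,\ldots,k+R$, the nodes of $A$ have
speed $\rho$ and the others have speed $1$. Each ordinary task receives a
\emph{provisional} complexity. This may depend on the node chosen for the task,
since the choice is made without seeing it.

By time $k+R$, the nodes of $A$ have finished all earlier tasks. If $Z$ has risen
by $1/4$, we stop. Otherwise, these nodes have performed at least $\rho nR-1/4$
work and received at most $R(\rho n+K-n)$. With $H$ taken at the start of the
stage, we obtain
\begin{equation}\label{E:stage}
\textstyle\sum_{i\in A}W_i(k+R)\le H+RK .
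\end{equation}

Call an ordinary task at a node of $A$ \emph{hidden} if it starts after time
$k+R$. Let node-$i$ have $N_i$ hidden tasks. A \emph{lottery} for node-$i$ is a
finite probability space whose outcomes assign complexities in $[1,\sigma]$ to
these tasks, such that each task's mean complexity is its provisional one. Some
outcomes are marked \emph{light}, and these must assign complexity $1$ to all of
the node's hidden tasks. Let $q_i$ be the probability of a light outcome.

\begin{lem}\label{L:rel}
Given a lottery for each node of $A$, the hidden complexities can be changed
without changing the work of any batch, any decision so far, or $Z(k+R)$, in such
a way that some $A'\subseteq A$ satisfies
\begin{gather*}
\sum_{i\in A}q_i-4R\le|A'|\le\sum_{i\in A}q_i,\qquad
\sum_{i\in A'}N_i\le\sum_{i\in A}q_iN_i,\\
q_i>0\ \text{ and }\ W_i(k+R)\le\ell N_i+\tfrac1{16}\quad\text{for all }i\in A'.
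\end{gather*}
\end{lem}
\begin{proof}
Discard outcomes of probability zero. Consider all ways to reweight the lotteries
that preserve $R+2$ quantities: the expected work of each of the $R$ batches,
$\sum_iq_i$, and $\sum_iq_iN_i$. They form a nonempty polytope with $n+R+2$
equality constraints, including one normalization per node. A vertex has at most
$n+R+2$ positive weights, and each node needs at least one. So all but $R+2$ nodes
put their whole weight on one outcome.

Give each hidden task its mean complexity at this vertex. The work of each batch
is preserved. By FIFO, a task that starts by time $k+R$ has no hidden task ahead
of it, and the start time of the first hidden task at a node does not depend on
hidden complexities. By induction over the arrivals, the rule sees the same
information and makes the same decisions. Service up to time $k+R$ is also
unchanged.

Let $A'$ consist of the nodes that put their whole weight on one light outcome
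and received none of the stage's $R$ closing tasks. The bounds on $|A'|$ follow
from $2R+2\le4R$. The bound on $\sum_{i\in A'}N_i$ follows from the last preserved
quantity. Finally, a node of $A'$ holds only its hidden tasks, now of complexity
$1$, and at most one task in service.
\end{proof}

After each stage we make this change and replace $A$ by $A'$. Primes denote the
resulting values.

\subsubsection{Reaching (\ref{E:goal}) when $C=C_1$}
Start with all $K$ nodes in $A$. Put $h=H/n$ and $\Phi=H/n^\sigma$. While
$h>\rho/4$, take one of two steps.

If some $i\in A$ has $W_i>\sigma h$, remove it from $A$. This requires $n>\sigma$,
so $A$ stays nonempty. Since $1-\sigma/n\le(1-1/n)^\sigma$, the value of $\Phi$
does not increase.

Otherwise, run a stage with $R=\lceil\sigma h/\rho\rceil\le4\sigma h/\rho$. Set
\begin{equation*}
\varphi=\sqrt{K/(\sigma\rho n)},\qquad\mu=1+(\sigma-1)\varphi ,
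\end{equation*}
and give every ordinary task provisional complexity $\mu$. Each lottery has two
outcomes. With probability $\varphi$, all hidden tasks get complexity $\sigma$.
The other outcome is light.

We prove by induction that $\Phi\le e^{6\sigma}C_1K^{1-\sigma}$ throughout. By
(\ref{E:C1}), this hypothesis gives
\begin{equation*}
h\le\frac\rho4\Big(\frac{\rho n}{16\sigma K}\Big)^{\sigma-1}
\quad\text{and}\quad h\le\frac{K}{16\sigma^2}.
\end{equation*}
As $h>\rho/4$, the first bound implies $\varphi<1/(4\sigma)$, so the stage is well
defined. The second implies $4R\le K/(\sigma\rho)=\varphi^2n$. Lemma~\ref{L:rel}
gives
\begin{equation}\label{E:n}
0<(1-\varphi-\varphi^2)\,n\le n'\le(1-\varphi)\,n .
\end{equation}

By (\ref{E:stage}), $\mu\ell\sum_{i\in A}N_i\le H+RK$. We also have
\begin{equation*}
RK\le4\sigma^2\varphi^2H,\qquad
\frac n{16}\le\frac H{4\rho}\le\frac{\sigma\varphi^2H}{4},
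\end{equation*}
and $\mu/(1-\varphi)\le5/3$. Hence Lemma~\ref{L:rel} gives
\begin{equation*}
H'\le\frac{1-\varphi}{\mu}(H+RK)+\frac n{16}
\le\frac{1-\varphi}{\mu}(1+5\sigma^2\varphi^2)H .
\end{equation*}
Now use the estimates
\begin{align*}
\ln(1-\varphi)&\le-\varphi,\\
-\ln\mu&\le-(\sigma-1)\varphi+\sigma^2\varphi^2/2,\\
-\sigma\ln(1-\varphi-\varphi^2)&\le\sigma\varphi+3\sigma\varphi^2 .
\end{align*}
The terms linear in $\varphi$ cancel, which leaves
$\Phi'\le e^{9\sigma^2\varphi^2}\Phi$.

By (\ref{E:n}), the next stage, if there is one, has parameter at least
$\varphi/\sqrt{1-\varphi}\ge\varphi+\varphi^2/2$. So the parameters
$\varphi_1,\ldots,\varphi_m$ of the stages run so far satisfy
\begin{equation*}
\sum_{j=1}^m\varphi_j^2\le2\varphi_m+\varphi_m^2\le\frac{9}{16\sigma}.
\end{equation*}
In total, $\Phi$ has grown by a factor of at most $e^{81\sigma/16}<e^{6\sigma}$.
Initially $\Phi\le C_1K^{1-\sigma}$, so the induction is complete. Every step
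lowers $n$ and keeps it positive. The process therefore reaches (\ref{E:goal})
within $K$ steps.

\subsubsection{Reaching (\ref{E:goal}) when $C=C_2$}
Here $h$ denotes an upper bound on each backlog in $A$. Start with $h=2C_2$, and
let $A$ be the nodes with backlog at most $h$. Then $n\ge K/2$. While $h>\rho/4$,
run a stage with $R=\lceil h/\rho\rceil\le4h/\rho$, and set
\begin{equation*}
J=\lceil h/(4\ell)\rceil,\qquad y_j=\sigma^{\min\{j,J\}/J}\quad(j\ge0).
\end{equation*}
When an ordinary task is sent to a node of $A$, the work ahead of it determines
whether it will be hidden. Give the $j$-th hidden task at each node provisional
complexity $y_j$. Give all other ordinary tasks complexity $1$.

The lottery of node-$i$ draws $X\in\{1,\ldots,J\}$ with
\begin{equation*}
\mathbb P(X\le j)=(y_j-1)/(\sigma-1).
\end{equation*}
Its $j$-th hidden task gets complexity $\sigma$ if $X\le j$, and complexity $1$
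otherwise. The mean is $y_j$, as required. The outcome is light if $X>N_i$. Thus
$q_i>0$ implies $N_i\le J-1$, and every node of $A'$ has backlog at most
$h/4+1/16\le h/2$. We set $h'=h/2$.

Since $y_j-y_{j-1}\le y_j(\ln\sigma)/J$, we have
\begin{equation*}
1-q_i=\frac{y_{N_i}-1}{\sigma-1}
\le\frac1{\lambda J}\sum_{j=1}^{N_i}y_j
\le\frac{4\,W_i(k+R)}{\lambda h},
\end{equation*}
where the backlog is the provisional one. Also, $h\le2C_2\le K/(4\lambda)$ gives
$4R\le4K/(\lambda\rho)$. By (\ref{E:stage}) and Lemma~\ref{L:rel},
\begin{equation*}
n-n'\le\frac{4(nh+RK)}{\lambda h}+4R\le\frac4\lambda\Big(n+\frac{5K}\rho\Big).
\end{equation*}
Each stage therefore multiplies $n+5K/\rho$ by at least
$1-4/\lambda\ge e^{-4/(\lambda-4)}$. Initially, this quantity is at least
$(1+\rho/10)\,5K/\rho$. By (\ref{E:C2}), the number of halvings needed to reach
$h\le\rho/4$ is less than
\begin{equation*}
\log_2\frac{16C_2}{\rho}\le\frac{\lambda-4}{4}\ln\Big(1+\frac\rho{10}\Big).
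\end{equation*}
Hence $n+5K/\rho>5K/\rho$ throughout. The set $A$ stays nonempty, and we reach
(\ref{E:goal}).

\subsubsection{Completing the proof of Lemma~\ref{L:att}}
In both cases $R\le K$, and the number of stages is bounded in terms of the
parameters. This gives $M_0$. Each batch has at most $N$ tasks, and $\varphi$ and
$J$ take finitely many values. So only finitely many provisional batches can
occur. The polytope in Lemma~\ref{L:rel} is determined by these batches, the stage
parameters, the set $A$, the assignment, and the set of hidden tasks. These data
also take finitely many values. Fixing one vertex for each value gives a finite
family $\mathcal B$.

We include in $\mathcal B$ the provisional batches and two further batches in which
every complexity is $\sigma$. In the \emph{fast batch}, all speeds are $\rho$. In
the \emph{default batch}, all speeds are $1$, and there are $16K$ tasks. The default
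batch is appended once (\ref{E:goal}) is reached. This proves Lemma~\ref{L:att}.

\subsubsection{From lost capacity to latency}
Fix a deterministic rule and any initial sequence of batches. Append the fast
batch, say as batch $k$. By (\ref{E:Zk}), either $Z(k)>K(C-\rho)$ or
Lemma~\ref{L:att} applies and raises $Z$ by $1/4$. Repeating this, we reach
$Z>K(C-\rho)$ within $M$ batches from $\mathcal B$. Since $Z\ge-K$, the number $M$
can be chosen independently of the rule and of the initial sequence.

Now draw the batches independently. Each is the default batch with probability
$1-1/N$ and is otherwise uniform in $\mathcal B$. Condition on the random choices
of the rule, so that it becomes deterministic. After any history, the next $M$
batches begin with a successful continuation with probability at least
$(N|\mathcal B|)^{-M}$. So, almost surely, $Z$ eventually exceeds $K(C-\rho)$, and it
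stays above this value.

Each task has work at most $1/16$. By (\ref{E:Zu}), at least $16K(C-\rho)$ tasks are
then present at all times. The total latency of the tasks arriving before time $k$
is at least the integral over $[0,k]$ of the number present. The mean number of
tasks per batch is at most $16K+1\le17K$, and batch sizes are bounded. The strong
law of large numbers gives
\begin{equation*}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TU_t\ge\frac{16}{17}(C-\rho)
\ge\frac{C-\rho}{2}\cdot\frac{27}{16},
\end{equation*}
which is (\ref{E:low}). For a deterministic rule, use one successful continuation
followed by default batches forever. The same calculation applies, and there are
finitely many breakpoints. \hfill$\square$

\end{document}
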